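# How Much Smoothness Is Needed to Learn Intrinsic Dimension and Entropy?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Costa and Hero showed that the lengths of spanning trees and nearest neighbor graphs reveal the dimension of a compact smooth manifold and the Rényi entropy of a density on it. We determine how far smoothness can be relaxed on the Hölder scale when arbitrary estimators are allowed. Let a closed connected $m$-manifold be parameterized by an injective $h$-Hölder map into $\mathbb R^d$, $d\ge 2m+1$, with parameter density bounded above and below. A dimension estimator that is consistent on these manifolds and on all connected smooth ones exists if and only if $h>m/(m+1)$. Throughout that range, entropic graphs provide one. For entropy of order $\alpha\in(0,1)$ and $m\ge2$, the threshold is $h=1$. Every estimator that is consistent on smooth closed manifolds, connected or not, diverges along a subsequence on some torus of finite volume that is smooth except at one point and $h$-Hölder for every $h<1$.

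**Index Terms**

Intrinsic dimension, entropy, consistency, Hölder manifold, entropic graph, space-filling map.

## I. Introduction

Collections of images and signals are often modeled as samples from a manifold with few degrees of freedom. Its dimension and the entropy of the samples then summarize the complexity of the data. Costa and Hero [1] proved that both can be recovered from the length of a minimal spanning tree (MST) or a $k$-nearest neighbor ($k$-NN) graph, provided the manifold is compact and smooth and the density is bounded. No numerical bound on curvature, volume or density has to be known.

For shape spaces, smoothness is a real restriction. Translating an object with sharp edges by $t$ moves its image by about $t^{1/2}$ in $L^2$, so the natural parameterization is only Hölder continuous [2]. Growth rate methods can be misled by such roughness. The question here is whether any other method can do better.

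Penrose and Yukich [3] extended the nearest neighbor limit theory to $C^1$ submanifolds. On rough sets, spanning trees are known to recover metric dimensions: the upper box dimension from extremal subsets [4], and the dimension of an Ahlfors regular measure from random samples [5]. These need not equal the number of parameters. The minimax lower bound of Kim, Rinaldo and Wasserman [6] uses low dimensional manifolds that wind through higher dimensional ones. It concerns manifolds with reach bounded below, for which the risk still tends to zero. Dembo and Peres [7] gave a topological criterion for the existence of consistent tests. Its necessity part assumes Lebesgue densities, so it does not cover laws on submanifolds.

We find the Hölder exponents at which consistency itself becomes impossible. For $d\ge2m+1$, an $h$-Hölder $m$-manifold can force any estimator that works on smooth manifolds to report every integer below $d$ between $m$ and $m/h$. Conversely, an entropic graph estimator eventually stays between $m$ and $m/h$. For entropy, with $m\geq 2$, one singular point can defeat any estimator that works on all smooth closed manifolds. In each example the distribution is fixed and does not change with the sample size.

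Section II gives the definitions. Sections III and IV treat dimension and entropy. The longer proofs are collected in the Appendix.

## II. Entropic Graphs and Hölder Manifolds

Let $\mathcal Y_n=(Y_1,\dots,Y_n)$ be i.i.d. with law $\mu$ on $\mathbb R^d$. An *estimator* is any sequence of Borel functions of $\mathcal Y_n$. It is *consistent* on a class of laws if it converges in probability to the correct value under each of them.

A *closed* manifold is compact and has no boundary. Write $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, and let $\lambda$ be its uniform law. For a map $\phi$ from a closed Riemannian manifold to $\mathbb R^d$ and $0<h\le1$, put
$$[\phi]_h=\sup_{u\ne v}\frac{|\phi(u)-\phi(v)|}{\operatorname{dist}(u,v)^h},\qquad \|\phi\|_h=\|\phi\|_\infty+[\phi]_h .$$
We often use the elementary inequality
$$[\phi]_h\le(2\|\phi\|_\infty)^{1-h/h'}[\phi]_{h'}^{h/h'},\qquad h<h'\le1. \tag{1}$$

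Two classes of laws will be compared.

1) $\mathcal S_m$ consists of the laws with a smooth positive density on a closed smooth $m$-dimensional submanifold of $\mathbb R^d$, not necessarily connected.

2) $\mathcal P_{m,h}$ consists of the laws of $\phi(U)$. Here $U$ has a density bounded above and away from zero on a closed connected Riemannian $m$-manifold, and $\phi$ is injective with $[\phi]_h<\infty$. No modulus of continuity is imposed on $\phi^{-1}$.

In both cases the support $\mathcal M$ is a topological $m$-manifold, so the law determines $m$. If $\mu$ has density $f$ relative to Hausdorff measure $\mathcal H^m$ on $\mathcal M$, its intrinsic entropy of order $\alpha\in(0,1)$ is
$$H_\alpha(\mu)=\frac1{1-\alpha}\log\int_{\mathcal M}f^\alpha\,\mathrm d\mathcal H^m .$$
On smooth manifolds this is the entropy studied in [1].

Let $L_\gamma$ be the sum of the $\gamma$-th powers of the edge lengths of the Euclidean MST or $k$-NN graph, with $k$ fixed. Set $\ell_\gamma(p)=E L_\gamma(\mathcal Y_p)$. Let $\bar L_\gamma(p)$ be the average of $L_\gamma$ over the $\lfloor n/p\rfloor$ consecutive blocks of size $p$ in $\mathcal Y_n$.

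For bounded support, $0\le L_\gamma(\mathcal Y_p)\le Cp$. Given $p_n=n^{o(1)}$, Hoeffding's inequality and the Borel–Cantelli lemma therefore show that almost surely, for all large $n$,
$$|\bar L_\gamma(p)-\ell_\gamma(p)|\le n^{-1/4}\qquad(k<p\le p_n). \tag{2}$$

## III. Intrinsic Dimension

Our first result applies to every estimator that works on smooth tori.

**Theorem 1.** *Let $m\ge1$, $0<h<1$ and $d\ge2m+1$. Let $J$ be the set of integers $m'<d$ with $m\le m'\le m/h$. Suppose that, for each $m'\in J$, the integer-valued estimator $\hat m_n$ is consistent on the laws in $\mathcal S_{m'}$ whose support is a torus. Then there is an injective $h$-Hölder map $\phi:\mathbb T^m\to\mathbb R^d$, whose image has Hausdorff dimension $m$, such that under the law $\phi_*\lambda$,*
$$\limsup_{n\to\infty}P(\hat m_n=m')=1\qquad\text{for every }m'\in J .$$

The topological and Hausdorff dimensions of this torus agree, so the failure is not caused by a choice between the two notions. The endpoint $m'=m/h$ is included.

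The proof is in Appendix A. A thin smooth $m'$-dimensional tube around an $m$-torus can be imitated, to any precision, by a perturbation of the torus. The Hölder norm of the perturbation is controlled by the radius of the tube alone. We may therefore wait until the estimator reports $m'$, imitate the tube well enough to preserve that answer, and repeat. A random change of coordinates prevents the estimator from detecting arbitrarily small differences.

Entropic graphs achieve the matching upper bound. Instead of fitting a slope for one power $\gamma$, we look for the largest integer power whose lengths do not become negligible. With $I=\lfloor\log\log n\rfloor$, define
$$m_n^*=\max\Big\{\gamma\in\{1,\dots,d\}:\ \sum_{i=I}^{I^2}\bar L_\gamma(2^i)\ge\frac1I\Big\}. \tag{3}$$
Set $m_n^*=0$ if the set is empty or $n$ is too small for the expression to be defined. The rule uses neither $m$ nor $h$.

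**Theorem 2.** *For either graph, every $m\ge1$, every $h\in(0,1]$ and every $\mu\in\mathcal P_{m,h}$, almost surely*
$$m\le m_n^*\le m/h\qquad\text{for all large }n .$$

This is proved in Appendix B. Together the two theorems locate the threshold.

**Corollary 3.** *Let $d\ge2m+1$ and $0<h\le 1$. A dimension estimator that is consistent on $\mathcal P_{m,h}$ and on all laws in $\bigcup_j\mathcal S_j$ with connected support exists if and only if $h>m/(m+1)$. In that case (3) is strongly consistent on all these laws.*

*Proof:* A law in $\mathcal S_j$ with connected support belongs to $\mathcal P_{j,1}$. If $m/h<m+1$, Theorem 2 therefore gives the assertion. Otherwise $m+1\in J$ in Theorem 1. ■

At the exponent $h=1/2$ associated with sharp edges, the unavoidable range of answers is $m,m+1,\dots,2m$. Narrowing it requires information beyond the Hölder exponent.

## IV. Intrinsic Entropy

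Entropy is more fragile than dimension, even when $m$ is known.

**Theorem 4.** *Let $m\ge2$, $d\ge2m+1$ and $0<\alpha<1$. Suppose that $\hat H_n$ is consistent for $H_\alpha$ on $\mathcal S_m$. Then there are an injective map $\phi:\mathbb T^m\to\mathbb R^d$ and a law $\mu$ on $\mathcal M=\phi(\mathbb T^m)$ such that:*

1) *$\phi$ is $h$-Hölder for every $h<1$, and is a smooth embedding away from one point;*
2) *$\mathcal H^m(\mathcal M)<\infty$, and $\mu$ has a density bounded above and away from zero, so that $H_\alpha(\mu)$ is finite;*
3) *$\hat H_n\to+\infty$ in probability along a subsequence.*

Deleting the singular point leaves a bounded smooth submanifold of finite volume. Thus, for the entropy result of [1], compactness cannot be replaced by boundedness and finite volume, whatever estimator is used.

The proof, in Appendix C, attaches thin branching hairs to a torus. They have little volume, but over an arbitrarily long range of scales they resemble a second smooth component with huge volume and low density. Consistency on $\mathcal S_m$ forces the estimator to account for that apparent component.

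A Lipschitz parameterization rules this out. The following routine extension of the usual nearest neighbor limit is included to show that the exponent in Theorem 4 is sharp. Let $\omega_m$ be the volume of the unit ball in $\mathbb R^m$.

**Proposition 5.** *Let $\mathcal M$ be a Lipschitz image of a closed Riemannian $m$-manifold, and let $\mu$ have density $f$ relative to $\mathcal H^m$ on $\mathcal M$. Put $\gamma=m(1-\alpha)$, $\beta=\omega_m^{-\gamma/m}\Gamma(1+\gamma/m)$ and $p=\lceil\log n\rceil$. For the 1-NN graph,*
$$\frac1{1-\alpha}\log\frac{\bar L_\gamma(p)}{\beta p^\alpha}\longrightarrow H_\alpha(\mu)\qquad a.s.$$

*Proof:* The density theorem for rectifiable sets [8, Ch. 16] gives $\mu(B(x,r))/(\omega_mr^m)\to f(x)$ for $\mu$-almost every $x$. Let $\rho$ be the nearest neighbor distance of $Y_1$ in $\mathcal Y_p$. Then $p\rho^m$ converges in law to $W/(\omega_mf(Y_1))$, where $W$ is an independent standard exponential variable.

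For $r\le\operatorname{diam}\mathcal M$, at most $Cr^{-m}$ sets of diameter $r$ cover $\mathcal M$. Each contains at most one sample point whose nearest neighbor is farther than $r$. By exchangeability, $P(p\rho^m>t)\le C/t$. Hence $(p\rho^m)^{\gamma/m}$ is uniformly integrable, and $\ell_\gamma(p)/p^\alpha\to\beta\int f^\alpha\,\mathrm d\mathcal H^m$. Now apply (2). ■

## V. Conclusions

For the classes considered here, with $d\ge2m+1$, the smoothness assumed in [1] can be lowered to any Hölder exponent above $m/(m+1)$ for dimension. For entropy, with $m\ge2$, it can be lowered to exponent $1$. No estimator goes further, and entropic graphs reach both limits.

These results concern consistency only, and (3) is not tuned for practical sample sizes. We have not determined the thresholds for $d\le2m$, or the entropy threshold among moduli of continuity lying between Lipschitz and all Hölder moduli.

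## APPENDIX

We use Whitney's approximation theorem in its relative form [9].

**(W)** If $d\ge2m+1$, every smooth map from a closed $m$-manifold to $\mathbb R^d$ is a $C^1$ limit of smooth embeddings. If the map is already an embedding near a closed set, the approximations may be taken to agree with it on that set.

### A. Proof of Theorem 1

We use a category argument, in the spirit of [7], and three lemmas.

*1) Random coordinates.* A Borel estimator can test whether the sample lies exactly on a given manifold. Its behavior therefore need not be continuous under weak convergence of laws. The first lemma restores continuity.

**Lemma 1.** *Let $B\subset\mathbb R^d$ be an open ball. There is a random smooth map $\Phi:B\to\mathbb R^d$, with $\|D\Phi-\mathrm{Id}\|\le1/2$ everywhere, such that for every $n$ and every Borel set $E\subset(\mathbb R^d)^n$,*
$$\mu\longmapsto P_\mu\big(\Phi(\mathcal Y_n)\in E\big)$$
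*is weakly continuous on the nonatomic laws on $B$. Here $\Phi$ is independent of the sample and is applied to each point.*

*Proof:* Enumerate the monomials in $d$ variables as $P_1,P_2,\dots$. Let $\xi_j$ be independent and uniform on $[-1,1]^d$, and put
$$\Phi(x)=x+\sum_jc_jP_j(x)\xi_j .$$
Choose $c_j>0$ so small that the series converges in every $C^r(\bar B)$, uniformly in the $\xi_j$, and the derivative bound holds.

Fix a tuple $\mathbf x\in B^n$ of distinct points. Polynomials interpolate arbitrary values at these points, so some $n$ monomials have a nonsingular evaluation matrix there. Its determinant stays away from zero on a neighborhood $\Omega$ of $\mathbf x$. By conditioning on all the other coefficients, we see that $\Phi(\mathbf x')$ has a Lebesgue density bounded by a single constant $C$ for all $\mathbf x'\in\Omega$. These densities are supported in a common bounded set $K$.

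Choose a continuous $g$ with $\|g-1_E\|_{L^1(K)}\le\varepsilon$. On $\Omega$, the function $q(\mathbf x')=P(\Phi(\mathbf x')\in E)$ is within $C\varepsilon$ of the continuous function $E\,g(\Phi(\mathbf x'))$. Hence $q$ is continuous at every tuple of distinct points. Such tuples have full $\mu^{\otimes n}$-measure when $\mu$ is nonatomic. Thus $\mu_j\to\mu$ implies $\int q\,\mathrm d\mu_j^{\otimes n}\to\int q\,\mathrm d\mu^{\otimes n}$. ■

Every realization of $\Phi$ is a smooth embedding that changes distances by a factor of at most $2$. We remove the randomness using the following consequence of Fubini's theorem:
$$P(E_j)\ge1-2^{-j}\text{ for all }j\quad\Longrightarrow\quad P(E_j\mid\Phi)\to1\ \ a.s. \tag{4}$$

*2) A space-filling map at the critical exponent.* Whether a square maps onto a cube with Hölder exponent $2/3$ is Arnold's problem 1988–5. Shchepin [10] obtained the subcritical exponents. Critical maps come from Stong's lattice construction [11]; see Badger and Schul [12]. We claim no novelty for their existence. We need a periodic, measure-preserving version, and prove it directly.

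**Lemma 2.** *For $m<m'$ there are $(m/m')$-Hölder maps $A:\mathbb T^m\to\mathbb R^m$ and $G:\mathbb T^m\to\mathbb T^{m'-m}$ such that $F(v)=(v+A(v),G(v))$ carries the uniform law on $\mathbb T^m$ to the uniform law on $\mathbb T^{m'}$.*

*Proof:* Composition preserves the stated form and multiplies exponents. It therefore suffices to treat $m'=m+1$.

Divide a square into nine subsquares, labeled by their offsets $(p,q)\in\{-1,0,1\}^2$ from the center. An oriented diagonal of slope $\sigma\in\{\pm1\}$ can be refined in two ways, both preserving its endpoints.

- A *straight step* cuts it into the three diagonals of the subsquares $(p,\sigma p)$.
- A *Peano step* replaces it by nine diagonals, one in each subsquare. In $[0,3]^2$ we use the path
$$(0,0),(1,1),(0,2),(1,3),(2,2),(1,1),(2,0),(3,1),(2,2),(3,3)$$
or the appropriate reflection.

In both cases the new diagonal in subsquare $(p,q)$ has slope $\sigma(-1)^{p+q}$.

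For $i=1,\dots,m$, start with the path $(0,0),(1,1),(0,2),(1,3)$, and give its three segments durations $1/4,1/2,1/4$. At stage $j\ge1$, apply a Peano step to every diagonal if $j\equiv i\pmod m$, and a straight step otherwise. Divide each duration equally among the new diagonals.

After $j$ stages, each time interval has length at least $3^{-j(m+1)/m}/12$. During such an interval all later paths stay in one square of side $3^{-j}$. The paths therefore converge to an $m/(m+1)$-Hölder curve $(a_i,b_i):[0,1]\to\mathbb R^2$ from $(0,0)$ to $(1,3)$. Set
$$F(v)=\Big(a_1(v_1),\dots,a_m(v_m),\ \sum_ib_i(v_i)\Big)\pmod 1 .$$
This is well defined on $\mathbb T^m$ and has the required form, with $A_i(v)=a_i(v_i)-v_i$.

Let $v$ be uniform. Denote by $(p_j^i,q_j^i)$ the label of the subsquare that curve $i$ occupies at time $v_i$ and stage $j$, and by $\sigma_j^i$ its slope. The initial slopes $\sigma_0^i$, all the digits $p_j^i$, and the *free* digits $q_j^i$ with $j\equiv i$ are independent and uniform. They determine the other digits and slopes. There is exactly one free digit at each stage.

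Fix $K$ and all $p_j^i$ with $j\le K$, and put
$$Z=\sum_{j\le K}3^{K-j}\sum_iq_j^i\pmod{3^K}.$$
We claim that $Z$ and the final slopes $(\sigma_K^i)_i$ determine the initial slopes and the $K$ free digits. For each curve making a straight step at stage $K$, we know $\sigma_{K-1}^i=\sigma_K^i$ and $q_K^i=\sigma_K^ip_K^i$. The residue of $Z$ modulo $3$ then gives the free digit, and hence the remaining slope at stage $K-1$. Subtract $\sum_iq_K^i$ from $Z$, divide by $3$, and repeat. This proves the claim.

The map from initial slopes and free digits to final slopes and $Z$ is thus an injection between two sets of size $2^m3^K$. It is a bijection, so $Z$ is uniform and independent of the digits $p_j^i$. Consequently $F(v)$ lies within $O(3^{-K})$ of a uniform point of a translate of the grid $3^{-K}\mathbb Z^{m+1}/\mathbb Z^{m+1}$. Let $K\to\infty$. ■

*3) Imitating a tube.*

**Lemma 3.** *In the setting of Theorem 1, let $m'\in J$, let $\phi:\mathbb T^m\to\mathbb R^d$ be a smooth embedding, and let $\varepsilon>0$. There are a law $\nu\in\mathcal S_{m'}$ supported on a torus and smooth embeddings $\psi_i:\mathbb T^m\to\mathbb R^d$ such that $\|\psi_i-\phi\|_h\le\varepsilon$ and $(\psi_i)_*\lambda\to\nu$ weakly.*

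*Proof:* For $m'=m$, take $\psi_i=\phi$. Suppose $m'>m$. The normal bundle of $\phi$ is stably trivial and has rank $d-m>m$, so it is trivial [13, Lemma 3.5]. Let $N(x):\mathbb R^{d-m}\to\mathbb R^d$ be a smooth normal frame. Since $m'<d$, there is a smooth embedding $w:\mathbb T^{m'-m}\to\mathbb R^{d-m}$. For large integers $R$, the tubular neighborhood theorem shows that
$$\Psi_R(x,s)=\phi(x)+R^{-1}N(x)w(s)$$
embeds $\mathbb T^{m'}$. Let $\nu$ be the image of the uniform law under $\Psi_R$.

With the maps of Lemma 2, put $F_R(u)=(u+R^{-1}A(Ru),G(Ru))$. The law $(F_R)_*\lambda$ is invariant under translations by $R^{-1}\mathbb Z^m\times\{0\}$. Its image under the quotient map $(x,s)\mapsto(Rx,s)$ is uniform. Hence it is itself uniform, and $\psi=\Psi_R\circ F_R$ satisfies $\psi_*\lambda=\nu$.

With constants independent of $R$, we have $\|\psi-\phi\|_\infty\le C/R$. The map $\Psi_R$ is $C$-Lipschitz in $x$ and $(C/R)$-Lipschitz in $s$. For $t=\operatorname{dist}(u,v)\le1/R$, it follows that
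$$|\psi(u)-\psi(v)|+|\phi(u)-\phi(v)|\le CR^{-1}(Rt)^{m/m'}\le CR^{h-1}t^h .$$
For $t>1/R$ use the uniform bound on $\psi-\phi$. We obtain $\|\psi-\phi\|_h\le CR^{h-1}$. Fix $R$ so that this is at most $\varepsilon/2$.

Mollifications of $\psi-\phi$ converge uniformly to it and have no larger Hölder norm. Add them to $\phi$ and apply (W) to obtain the $\psi_i$. ■

*Proof of Theorem 1:* Let $X$ be the open unit ball in the closure of $C^\infty(\mathbb T^m,\mathbb R^d)$ under $\|\cdot\|_h$. Apply Lemma 1 with $B=B(0,2)$.

Let $\mathcal E$ consist of the maps in $X$ that satisfy, for every $j\ge1$:

- points at distance at least $1/j$ have different images;
- the image has a finite cover by open balls whose radii satisfy $\sum r^{m+1/j}<1/j$.

These conditions are open and hold for smooth embeddings. Thus $\mathcal E$ is a Baire space, and by (W) the smooth embeddings are dense in it. Its members are injective, and their images have Hausdorff dimension at most $m$. Equality follows from Szpilrajn's theorem: a space of topological dimension $m$ has positive $\mathcal H^m$-measure [14, Ch. VII].

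For $m'\in J$ and $j\ge1$, let $O_{m',j}$ be the set of $\phi\in\mathcal E$ such that, for some $n\ge j$,
$$P_{\phi_*\lambda}\big(\hat m_n(\Phi(\mathcal Y_n))=m'\big)>1-2^{-j}. \tag{5}$$
By Lemma 1 this set is open.

To see that it is dense, apply Lemma 3 to a smooth embedding in $X$, with $\varepsilon$ small. Every realization of $\Phi_*\nu$ is a law in $\mathcal S_{m'}$ on a torus. Consistency and dominated convergence give an $n\ge j$ for which (5) holds with $\nu$ in place of $\phi_*\lambda$. By Lemma 1, $\psi_i\in O_{m',j}$ for large $i$.

Baire's theorem now provides a map $\phi$ lying in every $O_{m',j}$. By (4), for almost every realization of $\Phi$, the map $\Phi\circ\phi$ has all the asserted properties. ■

### B. Proof of Theorem 2

Put $s=m/h$ and $T_\gamma=\sum_{i=I}^{I^2}\ell_\gamma(2^i)$. Since $2^{I^2}=n^{o(1)}$, (2) shows that the sum in (3) is almost surely $T_\gamma+o(1/I)$. It suffices to prove that $T_\gamma=o(1/I)$ for $\gamma>s$, and that $T_m$ stays bounded away from zero.

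*1) Powers above $s$.* Cover the parameter manifold by $O(t^{-m})$ balls of radius $t=(C\log p/p)^{1/m}$. For $C$ and $p$ large, with probability at least $1-p^{-2}$ each ball contains $k+1$ of the $p$ parameter points.

On this event every $k$-NN edge has length $O(t^h)$. By connectedness, the sample also has a spanning tree with all edges of length $O(t^h)$. The MST minimizes the longest edge, so it obeys the same bound. Hence
$$\ell_\gamma(p)\le C'p(\log p/p)^{\gamma/s}+C'/p .$$
For $\gamma>s$, this makes $T_\gamma$ exponentially small in $I$.

*2) The power $m$.* The Hölder condition and the lower bound on the parameter density give
$$\mu(B(x,r))\ge cr^s\qquad(x\in\mathcal M,\ r\le1). \tag{6}$$
For large $I$, every $x\in\mathcal M$ has a radius $r=3^{-j}$, with $2I<j\le6I$, such that
$$\mu(B(x,3r))\le9^s\mu(B(x,r)).$$
Otherwise $\mu(B(x,3^{-6I}))\le3^{-8Is}$, contradicting (6).

The $5r$-covering lemma selects disjoint balls $B(x_a,3r_a)$ of this kind such that the balls $B(x_a,15r_a)$ cover $\mathcal M$. By Szpilrajn's theorem, $\sum_ar_a^m\ge c_1>0$, with $c_1$ independent of $I$.

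Write $w_a=\mu(B(x_a,3r_a))$. At most $2^I$ of the balls have $w_a>2^{-I}$. They contribute at most $(2/9)^I$ to $\sum_a r_a^m$, and we discard them. For each remaining ball, (6) shows that, for large $I$, there is $p=2^i$ with $I\le i\le I^2$ and $1/2<pw_a\le1$.

Consider the event that $B(x_a,3r_a)$ contains exactly one point of $\mathcal Y_p$, and that this point lies in $B(x_a,r_a)$. Its probability is
$$p\,\mu(B(x_a,r_a))(1-w_a)^{p-1}\ge\frac{9^{-s}}{2e}.$$
In either graph, that point is an endpoint of an edge of length at least $2r_a$. An edge is counted by at most two balls. Summing over the remaining balls gives $T_m\ge c_2>0$ for all large $I$. ■

### C. Proof of Theorem 4

For a smooth map $\psi:\mathbb T^m\to\mathbb R^d$, let $\operatorname{Jac}\psi$ be its $m$-dimensional Jacobian, and put $V_\psi=\psi_*(\operatorname{Jac}\psi\cdot\lambda)$. If $\psi$ is an embedding, $V_\psi$ is $\mathcal H^m$ restricted to its image. Convergence of maps in $C^1$ implies weak convergence of these measures. Write $\bar V_\psi$ for $V_\psi$ normalized to have mass one.

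*1) Branching maps.* The next lemma adapts Kaufman's construction of maps of rank one [15].

**Lemma 4.** *There are smooth maps $\kappa_i:\mathbb R^m\to[-2,2]^m$, vanishing outside $[0,1]^m$, with the following properties. Their derivatives have rank at most one, and $\sup_i[\kappa_i]_h<\infty$ for every $h<1$. Every point of $[-2,2]^m$ is within $O(2^{-i})$ of a value that $\kappa_i$ takes on an entire subcube of $[0,1]^m$.*

*Proof:* Put $l_j=2^{-j-1}(1+1/(j+1))$. The only cube of generation zero is $[0,1]^m$. Divide each cube of generation $j-1$ into $2^m$ equal cubes $Q^*$. The concentric cubes $Q$ of side $l_j$ form generation $j$. Label the children of each parent by the $2^m$ vectors $e(Q)\in\{\pm1\}^m$.

The side lengths of $Q^*$ and $Q$ differ by $2^{-j-1}/(j(j+1))$. We can therefore choose a smooth $\chi_Q:\mathbb R^m\to[0,1]$, equal to one on $Q$ and supported in the interior of $Q^*$, with gradient $O(j^22^j)$. Define
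$$g_j=2^{1-j}\sum_{Q\text{ of generation }j}e(Q)\chi_Q,\qquad \kappa_i=\sum_{j=1}^ig_j .$$
Then $\|g_j\|_\infty=O(2^{-j})$ and $[g_j]_1=O(j^2)$. By (1), $\sum_j[g_j]_h<\infty$ for $h<1$.

The sets $\{\nabla\chi_Q\ne0\}$ are pairwise disjoint over all generations, which gives the rank bound. On the cubes of generation $i$, the map $\kappa_i$ is constant and takes all the values $\sum_{j\le i}2^{1-j}e_j$ with $e_j\in\{\pm1\}^m$. ■

*2) Imitating a component of large volume.*

**Lemma 5.** *Let $m\ge2$, $d\ge2m+1$, $0<h<1$ and $\varepsilon,\Lambda>0$. Let $\phi:\mathbb T^m\to\mathbb R^d$ be a smooth embedding, and let $D\subset\mathbb T^m$ be an open ball with $\int_D\operatorname{Jac}\phi<\varepsilon$. There are a law $\nu\in\mathcal S_m$ with $H_\alpha(\nu)\ge\Lambda$ and smooth embeddings $\psi_i$, equal to $\phi$ outside $D$, such that*
$$\|\psi_i-\phi\|_h\le\varepsilon,\qquad\int_D\operatorname{Jac}\psi_i<2\varepsilon,\qquad\bar V_{\psi_i}\to\nu\ \text{ weakly}.$$

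*Proof:* We proceed in four steps.

*Step 1: make the map constant on a cube.* Let $u_0$ be the center of $D$, and put $y=\phi(u_0)$. Choose a smooth nondecreasing $\theta:[0,\infty)\to[0,1]$ that vanishes exactly on $[0,1]$ and equals one on $[2,\infty)$. Define
$$\tilde\phi(u_0+z)=\phi\big(u_0+\theta(|z|/\rho)z\big)\qquad(|z|\le2\rho),$$
and $\tilde\phi=\phi$ elsewhere. By change of variables, $V_{\tilde\phi}=V_\phi$. By (1), $\|\tilde\phi-\phi\|_h=O(\rho^{1-h})$. Fix $\rho$ so that this norm is at most $\varepsilon/4$ and the modification is compactly supported in $D$. Then $\tilde\phi=y$ on a cube $Q_0\subset D$, which we identify with $[0,1]^m$.

*Step 2: choose the apparent component.* Fix a smooth embedding $w:\mathbb T^m\to\mathbb R^d$. For $L>0$ and a positive integer $R$, the immersion $v\mapsto y+(L/R)w(Rv)$ has volume proportional to $L^m$, counted with multiplicity. Apply (W) to the disjoint union of this map and $\phi$, keeping $\phi$ fixed. We obtain an embedding $y+\sigma$ whose image $S$ misses $\phi(\mathbb T^m)$, with
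$$\mathcal H^m(S)\ge cL^m,\qquad\|\sigma\|_\infty\le CL/R,\qquad[\sigma]_1\le CL .$$
Let $\tau$ be the uniform measure on $S$ with total mass $\varepsilon$, and let $\nu\in\mathcal S_m$ be the normalization of $V_\phi+\tau$. Its density $f$ satisfies
$$\int f^\alpha\,\mathrm d\mathcal H^m\ge\nu(S)^\alpha\,\mathcal H^m(S)^{1-\alpha}.$$
The mass $\nu(S)$ depends on neither $L$ nor $R$. Fix $L$ so large that $H_\alpha(\nu)\ge\Lambda$ for every $R$.

*Step 3: grow branches toward $S$.* Regard $\sigma$ as a periodic map on $\mathbb R^m$. Choose a smooth function $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[1,2]^m$. Put
$$\tilde\psi_i=\tilde\phi+(\chi\sigma)\circ\kappa_i,$$
where the second term is zero outside $Q_0$. On $Q_0$ the derivative has rank at most $1<m$, so $V_{\tilde\psi_i}=V_\phi$.

The added term has supremum norm $O(1/R)$. For a fixed $h'\in(h,1)$, its $h'$-Hölder seminorm is bounded uniformly in $i$ and $R$. By (1), we may fix $R$ so that $\|\tilde\psi_i-\tilde\phi\|_h\le\varepsilon/4$ for every $i$.

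By Lemma 4, every point of $S$ is within $O(2^{-i})$ of a value that $\tilde\psi_i$ takes on an entire subcube of $Q_0$. Hence there are finitely supported measures $\tau_i\to\tau$, of mass $\varepsilon$, whose atoms are at such values.

*Step 4: put volume at the tips.* Fix a smooth compactly supported map $b:(0,1)^m\to\mathbb R^d$ with $\int\operatorname{Jac}b=1$. For each atom of $\tau_i$, say of mass $a$ at $z$, take a subcube of $Q_0$ on which $\tilde\psi_i=z$. Divide it into $K^m$ equal cubes. On each of them add the map $a^{1/m}K^{-1}b$, with its domain rescaled to that cube.

This adds volume exactly $a$ within distance $O(1/K)$ of $z$. For fixed $i$, the Lipschitz constant of the perturbation is bounded as $K\to\infty$, so its $h$-Hölder norm tends to zero by (1). Choose $K=K(i)$ so that this norm is at most $\varepsilon/4$ and the resulting volume measures converge to $V_\phi+\tau$.

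The volume over $D$ is now $\int_D\operatorname{Jac}\phi+\varepsilon<2\varepsilon$. Sufficiently close approximations from (W), unchanged outside $D$, are the required embeddings. ■

*Proof of Theorem 4:* Start with a smooth embedding $\phi_1$ of $\mathbb T^m$ and a point $u_*\in\mathbb T^m$. Apply Lemma 1 to a ball containing the closed $1$-neighborhood of $\phi_1(\mathbb T^m)$. The Jacobian of $\Phi$ along any $m$-plane lies in $[2^{-m},2^m]$, so $\Phi$ changes $H_\alpha$ by at most $m\log2$.

Suppose $\phi_j$ has been constructed. Choose $\varepsilon_j\le2^{-j}$, subject to the further restrictions below. Choose a ball $D_j$ within distance $1/j$ of $u_*$, with closure disjoint from $u_*$ and from the earlier closed balls, such that $\int_{D_j}\operatorname{Jac}\phi_j<\varepsilon_j$. Apply Lemma 5 with $h=j/(j+1)$ and $\Lambda=j+1+m\log2$.

Every realization of $\Phi_*\nu$ lies in $\mathcal S_m$ and has entropy at least $j+1$. By consistency and dominated convergence, there is $n_j$, larger than all earlier choices, such that
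$$P_\mu\big(\hat H_{n_j}(\Phi(\mathcal Y_{n_j}))>j\big)>1-2^{-j} \tag{7}$$
holds for $\mu=\nu$. By Lemma 1 it also holds for $\mu=\bar V_{\psi_i}$ when $i$ is large. Let $\phi_{j+1}$ be such a $\psi_i$.

We require the later tolerances to have a sum $\delta_j=\sum_{l>j}\varepsilon_l$ so small that:

- every map uniformly within $\delta_j$ of $\phi_{j+1}$ separates points at distance at least $1/j$;
- (7) holds for the normalization of every nonatomic measure on the ball within $3\delta_j$ of $V_{\phi_{j+1}}$ in total variation.

The first requirement can be met by compactness, and the second by Lemma 1. Each tolerance is subject to only finitely many restrictions.

The maps $\phi_j$ converge in every Hölder norm of exponent below one. Their limit $\phi$ is injective by the first requirement. Near each point other than $u_*$ the sequence is eventually constant, so $\phi$ is a smooth embedding away from $u_*$.

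The maps $\phi$ and $\phi_{j+1}$ differ only on the balls $D_l$ with $l>j$. Their volumes over $D_l$ are less than $2\varepsilon_l$ and $\varepsilon_l$, respectively. Thus $\mathcal H^m$ restricted to $\phi(\mathbb T^m)$ is finite and within $3\delta_j$ of $V_{\phi_{j+1}}$ in total variation. Its normalization $\mu$ satisfies (7) for every $j$.

By (4), for almost every realization of $\Phi$ we have $P_{\Phi_*\mu}(\hat H_{n_j}>j)\to1$. Fix such a realization. The Jacobian bounds show that $\Phi_*\mu$ has a density bounded above and away from zero on a torus of finite volume. The map $\Phi\circ\phi$ and the law $\Phi_*\mu$ therefore have all the stated properties. ■

## REFERENCES

[1] J. A. Costa and A. O. Hero, "Learning intrinsic dimension and entropy of high-dimensional shape spaces," chapter manuscript.

[2] M. B. Wakin, D. L. Donoho, H. Choi, and R. G. Baraniuk, "The multiscale structure of non-differentiable image manifolds," in *Proc. SPIE, Wavelets XI*, 2005.

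[3] M. D. Penrose and J. E. Yukich, "Limit theory for point processes in manifolds," *Ann. Appl. Probab.*, vol. 23, 2013.

[4] G. Kozma, Z. Lotker, and G. Stupp, "The minimal spanning tree and the upper box dimension," *Proc. Amer. Math. Soc.*, vol. 134, 2006.

[5] B. Schweinhart, "Fractal dimension and the persistent homology of random geometric complexes," *Adv. Math.*, vol. 372, 2020.

[6] J. Kim, A. Rinaldo, and L. Wasserman, "Minimax rates for estimating the dimension of a manifold," *J. Comput. Geom.*, vol. 10, 2019.

[7] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Ann. Statist.*, vol. 22, 1994.

[8] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

[9] H. Whitney, "Differentiable manifolds," *Ann. of Math.*, vol. 37, 1936.

[10] E. V. Shchepin, "On Hölder maps of cubes," *Math. Notes*, vol. 87, 2010.

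[11] R. Stong, "Mapping $\mathbb Z^r$ into $\mathbb Z^s$ with maximal contraction," *Discrete Comput. Geom.*, vol. 20, 1998.

[12] M. Badger and R. Schul, "Space-filling surfaces: sharp Hölder continuous parameterizations from squares to cubes," preprint.

[13] M. Kervaire and J. Milnor, "Groups of homotopy spheres: I," *Ann. of Math.*, vol. 77, 1963.

[14] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, 1941.

[15] R. Kaufman, "A singular map of a cube onto a square," *J. Differential Geom.*, vol. 14, 1979.
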